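\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}

\title{Finite-time stochastic control: A one-step proof of the bounds for control time and energy consumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peng and Zhou showed that a feedback acting only through noise steers a system to the origin in finite time, provided that the drift is locally Lipschitz with $\langle\bm x,\bm f(\bm x)\rangle\le L\|\bm x\|^2$ and the gain exceeds $\sqrt{2L}$. They also bounded the expected control time and energy. We give a shorter proof under the same hypotheses. After one explicit term is subtracted, their time bound is itself a twice continuously differentiable Lyapunov function away from the origin. A single application of the ordinary It\^o formula then proves the bound. The generalized It\^o formula, the splitting of the path at the unit sphere and the case distinction on the initial state are no longer needed. The same computation, applied to a power of the norm, gives a smaller energy bound.
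\end{abstract}

\noindent\textbf{Keywords:} finite-time stability, stabilization by noise, control time, energy consumption

\section{Introduction}

An unstable equilibrium can be made stable by noise. If the drift satisfies $\langle\bm x,\bm f(\bm x)\rangle\le L\|\bm x\|^2$, then adding $k\bm x\,\dd B_t$ with $k^2>2L$ makes solutions decay exponentially (see \citealp{Mao}, and \citealp{AMR} for nonlinear noise). For this linear feedback, \citet[Theorem 4.1]{ZZL} bounded the mean time to reach the ball of radius $\epsilon<\|\bm x_0\|$ by $2\log(\|\bm x_0\|/\epsilon)/(k^2-2L)$. Reaching the origin itself calls for a feedback that is not Lipschitz there.

Lyapunov criteria for stochastic systems to reach the origin in finite time were developed by \citet{YKMY} and \citet{YYK}, among others. For deterministic systems, \citet{Sun} estimated the time and energy used by a feedback that is linear outside the unit ball and sublinear inside it. \citet{PZ} placed such a feedback in the diffusion term and obtained explicit bounds for both quantities. A noisy path can leave the unit ball after entering it. They deal with this through a Lyapunov function whose second derivative jumps on the unit sphere, together with a generalized It\^o formula, and they identify this as the main difficulty. We know of no other proof of their bounds.

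In this paper, we prove their time bound in one step, with the same hypotheses and constants. Viewed as a function of the initial radius, the bound already satisfies the required differential inequality, except that it has a corner at radius one. One power of the radius can be subtracted without affecting that inequality. The multiple of it that removes the corner also makes the function $C^2$, so the ordinary It\^o formula applies along the whole path.

The tools are classical. Bounding a mean hitting time by a function with drift at most $-1$ is Dynkin's argument (see \citealp{Kh}); we localize it as in the proof of \citet[Theorem 1]{YYK}. The power that we subtract is the scale function of a geometric Brownian motion, and adjusting a particular solution by a scale function is the usual way to compute mean exit times in one dimension \citep[Section 5.5]{KS}. Logarithms and small powers of the norm appear in the works above, including \citet{PZ}. Our contribution is the choice of the function \eqref{eq:V} and the resulting proof.

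Section~\ref{sec:model} describes the model, and Section~\ref{sec:results} states the bounds. Section~\ref{sec:comparison} compares the two arguments. Section~\ref{sec:proof} contains the proofs, and Section~\ref{sec:conclusion} concludes.

\medskip
\noindent\textbf{Notations.} We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $a\wedge b=\min\{a,b\}$, $\log^+r=\log\max\{r,1\}$ and $\E(\xi;A)=\E(\xi\bm 1_A)$. The process $B_t$ is a scalar Brownian motion for a filtration $(\F_t)$ satisfying the usual conditions.

\section{Model Formulation}\label{sec:model}

The controlled system in $\R^n$ is
\begin{equation}\label{eq:sde}
\dd\bm x_t=\bm f(\bm x_t)\,\dd t+\bm u(\bm x_t)\,\dd B_t,
\end{equation}
where the initial state $\bm x_0$ is $\F_0$-measurable and may be random. The hypotheses are those of \citet{PZ}.

\begin{condition}\label{c1}
The field $\bm f$ is locally Lipschitz, and $\bm f(\bm 0)=\bm 0$.
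\end{condition}

\begin{condition}\label{c2}
For some $L>0$, we have $\langle\bm x,\bm f(\bm x)\rangle\le L\|\bm x\|^2$ on $\R^n$.
\end{condition}

Put $r=\|\bm x\|$, $r_t=\|\bm x_t\|$ and $\rho=\rho(r)=r\wedge1$. The controller of Peng and Zhou is given by $\bm u(\bm 0)=\bm 0$ and
\begin{equation}\label{eq:u}
\bm u(\bm x)=k\rho^{\alpha-1}\bm x\quad(\bm x\ne\bm 0),\qquad\text{where } 0<\alpha<1,\quad k>\sqrt{2L}.
\end{equation}
Solutions are continuous adapted processes, kept at the origin once they reach it. Their existence is checked in Remark~\ref{rem:existence}.

\begin{definition}
The control time and, for $q>0$, the energy consumption are
\[
\tau=\inf\{t>0:\bm x_t=\bm 0\},\qquad
\mathcal E_q=\int_0^\tau\|\bm u(\bm x_t)\|^q\,\dd t.
\]
The system is \emph{finite-time stable} if $\tau<\infty$ almost surely.
\end{definition}

We use the abbreviations
\[
\beta=2-2\alpha,\qquad \theta=1-\frac{2L}{k^2}\in(0,1),\qquad
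c=\frac{k^2}{2}-L=\frac{k^2\theta}{2},\qquad h(p)=\frac{k^2}{2}\,p(\theta-p).
\]
In the notation of \citet{PZ}, $\theta/2=p^*$ and $h=-H_2$.

\section{Bounds for Stabilization and Synchronization}\label{sec:results}

\subsection{Stabilization}

We state the results here and prove them in Section~\ref{sec:proof}. The first is the main theorem of \citet{PZ}.

\begin{theorem}\label{thm:time}
Under Conditions~\ref{c1} and~\ref{c2}, system \eqref{eq:sde} with controller \eqref{eq:u} is finite-time stable. With $p=\beta\wedge(\theta/2)$,
\begin{equation}\label{eq:time}
\E\tau\le T_f^{\rm Sup}:=\E\left[\frac{\log^+r_0}{c}+\frac{(r_0\wedge1)^p}{h(p)}\right].
\end{equation}
\end{theorem}

Substituting the value of $p$ gives the form in which they state the bound:
\[
T_f^{\rm Sup}=\frac{2\E(\log r_0;r_0>1)}{k^2-2L}+
\begin{cases}
\dfrac{8k^2\,[\Prob(r_0>1)+\E(r_0^{p^*};r_0\le1)]}{(k^2-2L)^2},&\alpha<\dfrac34+\dfrac{L}{2k^2},\\[3ex]
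\dfrac{\Prob(r_0>1)+\E(r_0^{2-2\alpha};r_0\le1)}{(1-\alpha)[(2\alpha-1)k^2-2L]},&\alpha\ge\dfrac34+\dfrac{L}{2k^2}.
\end{cases}
\]

\begin{theorem}\label{thm:energy}
Under the hypotheses of Theorem~\ref{thm:time}, for $0<q<\theta$,
\begin{equation}\label{eq:energy}
\E\mathcal E_q\le\frac{k^q}{h(q)}\,\E r_0^q.
\end{equation}
In particular, $\mathcal E_q$ is integrable whenever $r_0^q$ is.
\end{theorem}

This implies Theorem 2 of \citet{PZ}, which also assumes $q<2-2\alpha$ and has the larger quantity $\E r_0^q+2\Prob(r_0>1)+\E(r_0^q;r_0\le1)$ in place of $\E r_0^q$.

Peng and Zhou note that $T_f^{\rm Sup}$ does not depend on $\alpha$ in the first regime, and they ask for finer estimates. Our proof also gives the following bound, which is smaller than $T_f^{\rm Sup}$ and strictly increasing in $\alpha$.

\begin{corollary}\label{cor:time}
Under the hypotheses of Theorem~\ref{thm:time}, if $\bm x_0$ is deterministic and $r_0\ge1$, then
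\begin{equation}\label{eq:better}
\E\tau\le\frac{2}{k^2-2L}\left(\log r_0+\frac1{2-2\alpha}+\frac{k^2}{k^2-2L}\right).
\end{equation}
\end{corollary}

\begin{example}\label{ex:linear}
Let $\bm f(\bm x)=L\bm x$, with deterministic $r_0>1$. Up to the first time $\sigma$ at which $r_t=1$, we have $r_t=r_0e^{kB_t-ct}$. Hence $\E\tau\ge\E\sigma=(\log r_0)/c$, and the coefficient of the logarithm in \eqref{eq:time} cannot be lowered. Moreover, $r_{t\wedge\sigma}^\theta$ is a stopped exponential martingale, so $\E(r_t^\theta;t<\sigma)\ge r_0^\theta-1>0$ for all $t$. Integrating in $t$ gives $\E\mathcal E_q=\infty$ for every $q\ge\theta$. Thus the range of $q$ in Theorem~\ref{thm:energy} cannot be enlarged.

For $L=2$, $k=5$, $\alpha=q=1/2$ and $r_0=10$, the time bound drops from about $0.673$ in \eqref{eq:time} to $0.428$ in \eqref{eq:better}. The energy bound drops from about $5.43$ in \citet{PZ} to $3.33$ in \eqref{eq:energy}.
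\end{example}

\subsection{Synchronization}

Consider continuous solutions of the coupled pair
\[
\dd\bm x_t=\bm f(\bm x_t)\,\dd t,\qquad
\dd\bm y_t=\bm f(\bm y_t)\,\dd t+\bm u(\bm y_t-\bm x_t)\,\dd B_t,
\]
and suppose that $\langle\bm y-\bm x,\bm f(\bm y)-\bm f(\bm x)\rangle\le L\|\bm y-\bm x\|^2$ for all $\bm x,\bm y$. The error $\bm z_t=\bm y_t-\bm x_t$ has diffusion coefficient $\bm u(\bm z_t)$ and a drift $\bm F_t$ with $\langle\bm z_t,\bm F_t\rangle\le L\|\bm z_t\|^2$. The estimates in Section~\ref{sec:proof} use nothing else about the drift. Therefore \eqref{eq:time}--\eqref{eq:better} also bound the time and energy of synchronization, with $r_0=\|\bm z_0\|$.

\section{Comparison with the Original Argument}\label{sec:comparison}

\citet{PZ} work with the function equal to $r^p$ for $r\le1$ and to $1+p\log r$ for $r>1$. This choice has two costs. First, its second derivative jumps at $r=1$, which is why they invoke a generalized It\^o formula. Second, using it once along the whole path would give the logarithm the coefficient $p/h(p)$, which exceeds $1/c$ (by a factor of two when $p=p^*$). To obtain $1/c$, they stop the path at the unit sphere and make three estimates: before that time, after that time, and for paths starting inside the ball.

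The function \eqref{eq:V} below has neither cost. It is $C^2$, and it lies below the desired bound at every radius. Crossings of the unit sphere therefore play no role, and one estimate covers all initial states. The only check at the sphere is the identity \eqref{eq:match}.

For the energy, the original argument splits the path again and uses Gronwall's inequality and the time estimate. Here the energy bound is a second substitution into the same lemma.

\section{Analytical Validation}\label{sec:proof}

For a function $V$ of $r>0$, let
\[
\A V=LrV'+\frac{k^2}{2}r^2V''.
\]
This is the generator of a geometric Brownian motion. Differentiation gives
\begin{equation}\label{eq:table}
\A\log r=-c,\qquad \A r^p=-h(p)\,r^p,\qquad \A r^\theta=0.
\end{equation}
The following lemma is Dynkin's inequality for system \eqref{eq:sde}.

\begin{lemma}\label{lem}
Assume the hypotheses of Theorem~\ref{thm:time}. Let $V\in C^2(0,\infty)$ satisfy $V'\ge0$ and $V(0)=V(0+)=0$. If $w\ge0$ is continuous on $(0,\infty)$ and $\A V\le-\rho^\beta w$, then
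\[
\E\left[\int_0^\tau w(r_t)\,\dd t\;\Big|\;\F_0\right]\le V(r_0)\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
The Hessian of the norm at $\bm x\neq\bm 0$ annihilates $\bm x$, and $\bm u(\bm x)$ is parallel to $\bm x$. So, for $t<\tau$, It\^o's formula reads
\begin{equation}\label{eq:ito}
\dd V(r_t)=\left[\frac{\langle\bm x,\bm f(\bm x)\rangle}{r}\,V'+\frac{k^2}{2}\rho^{-\beta}r^2V''\right]\dd t+k\rho^{\alpha-1}rV'\,\dd B_t,
\end{equation}
with the coefficients evaluated at $\bm x_t$. Since $\langle\bm x,\bm f(\bm x)\rangle/r\le Lr\le\rho^{-\beta}Lr$ and $V'\ge0$, the bracket is at most $\rho^{-\beta}\A V\le-w$. Let $\tau_j=\inf\{t\ge0:r_t\notin(1/j,j)\}$. As $V\ge0$, we get
\[
\int_0^{j\wedge\tau_j}w(r_t)\,\dd t\le V(r_0)+\int_0^{j\wedge\tau_j}k\rho^{\alpha-1}rV'\,\dd B_t.
\]
The last integrand is bounded, so that integral has mean zero given $\F_0$. By continuity of paths, $j\wedge\tau_j\uparrow\tau$, and monotone convergence finishes the proof.
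\end{proof}

\subsection{Estimation of Control Time}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
We have $0<p\le\beta$ and $p<\theta$, so $h(p)>0$. Subtract a multiple of $\rho^\theta$ from the function in \eqref{eq:time}:
\begin{equation}\label{eq:V}
V(r)=\frac{\log^+r}{c}+\frac{\rho^p-(p/\theta)^2\rho^\theta}{h(p)}.
\end{equation}
By \eqref{eq:table}, $\A V=-\rho^p$ for $r\ne1$. Also, $rV'=1/c$ for $r>1$, while
\begin{equation}\label{eq:slope}
rV'=\frac{p}{h(p)}\Big(r^p-\frac p\theta\,r^\theta\Big)>0\qquad\text{for }0<r<1.
\end{equation}
The two slopes agree at $r=1$, because
\begin{equation}\label{eq:match}
\frac{p}{h(p)}\Big(1-\frac p\theta\Big)=\frac{2}{k^2\theta}=\frac1c.
\end{equation}
Thus $V$ is $C^1$. The equation $\frac{k^2}{2}r^2V''=-\rho^p-LrV'$ has a continuous right-hand side, so $V$ is $C^2$. Since $\rho^p\ge\rho^\beta$, Lemma~\ref{lem} applies with $w=1$ and gives
\[
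\E[\tau\mid\F_0]\le V(r_0)\le\frac{\log^+r_0}{c}+\frac{(r_0\wedge1)^p}{h(p)}<\infty.
\]
Hence $\tau<\infty$ almost surely, and taking expectations gives \eqref{eq:time}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
The proof of $\E\tau\le V(r_0)$ works for every $p\in(0,\beta]$ with $p\ne\theta$. Indeed, if $p>\theta$, both factors in \eqref{eq:slope} are negative, so $V'$ is still positive. For $r_0\ge1$, formula \eqref{eq:V} simplifies to
\[
V(r_0)=\frac1c\Big(\log r_0+\frac1p+\frac1\theta\Big).
\]
Letting $p\uparrow\beta$ gives \eqref{eq:better}. This bound is smaller than \eqref{eq:time} because, for $p=\beta\wedge(\theta/2)$, we have $c/h(p)=1/p+1/(\theta-p)>1/\beta+1/\theta$.
\end{proof}

\subsection{Estimation of Control Energy}

\begin{proof}[Proof of Theorem~\ref{thm:energy}]
Take $V=k^qr^q/h(q)$ and $w=\|\bm u\|^q=k^qr^q\rho^{-\beta q/2}$. Since $q<2$ and $\rho\le1$, \eqref{eq:table} gives $\A V=-k^qr^q\le-\rho^\beta w$. Lemma~\ref{lem} now yields \eqref{eq:energy}.
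\end{proof}

\begin{remark}\label{rem:existence}
Like \citet{PZ}, we have worked with a given solution. For completeness, we check that it exists and is unique. The coefficients of \eqref{eq:sde} are locally Lipschitz on $\R^n\setminus\{\bm 0\}$, so there is a unique strong solution up to $\zeta=\lim_j\tau_j$. Condition on $\bm x_0\ne\bm 0$. By \eqref{eq:ito} with $V=r^\theta$, each process $r_{t\wedge\tau_j}^\theta$ is a nonnegative supermartingale. Doob's maximal and upcrossing inequalities hold uniformly in $j$, so $r_t$ has a finite limit as $t\uparrow\zeta$, almost surely. On $\{\zeta<\infty\}$ we have $r_{\tau_j}\in\{1/j,j\}$ for all large $j$, and the limit must be $0$. Setting $\bm x_t=\bm 0$ for $t\ge\zeta$ gives the required continuous solution for all times.
\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}

Both bounds of Peng and Zhou follow from Dynkin's inequality, applied to \eqref{eq:V} for the time and to $r^q$ for the energy. Example~\ref{ex:linear} shows that the coefficient of the logarithm and the range $q<1-2L/k^2$ are the best possible under Conditions~\ref{c1} and~\ref{c2}.

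We do not claim that the other constants are optimal. Inside the unit ball, Lemma~\ref{lem} replaces $L$ by $\rho^{-\beta}L$, which keeps the Lyapunov function elementary at some cost in accuracy. Finer estimates for a particular system would retain the factor $L$ there, or use more about the drift than Condition~\ref{c2}.

\end{document}
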